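# Learning Probabilistic Circuits with Feedback Using Release Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of probabilistic circuits that may contain cycles, when only one output wire can be observed. Wires update asynchronously, driven by independent Poisson clocks of rate one. A release query sets every wire, releases a chosen subset, and reads the output once, at a chosen time no later than $T$. We show that release queries suffice to learn every such circuit of constant fan-in, with any unknown graph, in time polynomial in the number of wires, the alphabet size, $T$ and $1/\varepsilon$. Given samples from an arbitrary distribution on experiments, the algorithm achieves average error $\varepsilon$. Given counterexamples, it achieves error $\varepsilon$ on every experiment of duration at most $T$. With no counterexamples, the second guarantee is still attainable with polynomially many queries, though not in polynomial time unless **NP** = **RP**.

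Both release and asynchrony are needed. Steady-state value injection requires exponentially many queries for inverse polynomial accuracy, even for Boolean circuits of fan-in two. If one-way functions exist, synchronous circuits of fan-in three over four symbols cannot be learned in polynomial time even with release queries.

**Keywords:** probabilistic circuits, feedback, continuous time Bayesian networks, value injection queries, online learning

## 1. Introduction

Genes regulate their own regulators, and infections return to the agents that spread them. A standard model for such systems lets each node revise its value at random times, according to a probabilistic function of a few nodes. Asynchronous Boolean networks, Glauber dynamics and continuous time Bayesian networks (Nodelman et al., 2002) all have this form. We ask whether an experimenter who can manipulate every node, but observe only one, can learn to predict the behavior of such a system.

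Angluin et al. (2009b) posed this question for acyclic deterministic circuits and introduced **value injection queries**, which hold some wires at chosen values and return the output. They learn circuits of constant fan-in and logarithmic depth in polynomial time, and prove **NP**-hardness when the depth is unrestricted. That paper and its sequel on large alphabets (Angluin et al., 2008a) also give algorithms that use counterexamples. Our starting point is the work of Angluin et al. (2009a) on acyclic probabilistic circuits. They learn Boolean circuits of constant fan-in and logarithmic depth by means of test paths, which free one path to the output and fix everything else. They also show that test paths can lose an exponential factor with depth, and can lose all information over three symbols. Their concluding discussion points to cycles as a further complication. Independent cascade networks with cycles can be learned from exact output probabilities (Angluin et al., 2008b), but in that model a node changes state at most once.

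Work on more general dynamics typically observes all the nodes. Examples are the results of Bresler et al. (2018) on Glauber dynamics, Linzner and Koeppl (2021) on interventions in continuous time Bayesian networks, and Qiu et al. (2024) on discrete dynamical systems. We know of no earlier polynomial bound, on time or on queries, for general probabilistic networks with feedback and one observable wire.

In this paper we obtain such bounds for asynchronous circuits. A circuit with feedback has a state, so an experiment must say where the circuit starts and when it is read. A **release query** lets the learner choose both. This is more power than holding wires and waiting, and we prove that holding and waiting does not suffice. In return we need no assumption about the graph, the depth, the number of paths or the mixing time, and the dependence on the alphabet size is polynomial.

Our replacement for the test path is the **splice**. The learner runs its own hypothesis for a random time, changes one wire, injects the resulting state into the target, and lets the target finish the run. Because asynchronous wires update one at a time, splices express the prediction error exactly as a linear function of the errors in the gates. This holds however poor the hypothesis is, and it reduces learning the circuit to online learning of single gates.

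The identity behind splices is Duhamel's formula, whose discrete analogue underlies the simulation lemma of Kearns and Singh (2002). The closest algorithmic idea we know is value-targeted regression (Ayoub et al., 2020), which fits a linear transition model through value functions but observes the states visited. Multiplying a residual by a direction that is not a gradient is familiar from the Isotron (Kalai and Sastry, 2009). Our contribution is to show that, for asynchronous circuits, a suitable direction can be sampled from one output wire.

Section 2 defines the model, Section 3 collects standard tools, and Section 4 proves the splice lemma. Section 5 gives the polynomial time algorithm, which uses sample experiments or counterexamples (Theorem 4). Section 6 shows that polynomially many queries suffice with neither (Theorem 8), and Section 7 gives lower bounds for that problem. Section 8 shows that learnability fails without release (Theorems 13 and 14) or without asynchrony (Theorem 15). The last two of these results rest on cryptographic assumptions.

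## 2. Model

### 2.1 Asynchronous Circuits

A circuit has a set $W$ of $n$ **wires**, including an **output wire** $z$, and an **alphabet** $\Sigma$ of size $s\ge2$. A **state** is an element of $\Sigma^W$. For a state $y$, we write $y_S$ for its restriction to $S\subseteq W$, and $y|_{w=a}$ for the result of setting wire $w$ to $a$. The indicator of a statement $P$ is $[P]$.

A **gate** $g$ maps each state $y$ to a distribution $g(y)$ on $\Sigma$. It has **fan-in** $k$ if it depends on at most $k$ wires, where $1\le k\le n$. A **$k$-mixture** is a convex combination of gates of fan-in $k$. A $k$-mixture may depend on every wire. For example, a gate that copies a wire chosen with arbitrary fixed probabilities is a 1-mixture.

An **asynchronous circuit** $C$ assigns a gate $g_w$ to each wire $w$. Cycles are allowed, and a gate may read its own wire, which then counts toward its fan-in. Each wire has an independent Poisson clock of rate one. When the clock of $w$ rings in state $y$, the value of $w$ is replaced by a fresh sample from $g_w(y)$. A gate can slow its wire down by usually keeping the old value. Thus circuits of fan-in $k$ include all continuous time Bayesian networks with at most $k-1$ parents per node and exit rates at most one.

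### 2.2 Experiments and Behavior

An **experiment** is a triple $q=(x,F,t)$. The circuit starts in state $x$, the wires in $F$ are **free** to update, and the other wires are **held** at their initial values. We write $C(q)$ for the distribution of $z$ at time $t$. The process is a finite continuous time Markov chain, so the limit $C(x,F,\infty)$ exists.

We regard distributions on $\Sigma$ as vectors in $\mathbb R^\Sigma$, and symbols as unit vectors. The **distance** between distributions is $d(D,D')=\frac12\|D-D'\|_1$. We fix a **horizon** $T\ge1$, and experiments have $t\le T$ unless we say otherwise. Circuits $C$ and $H$ are **$\varepsilon$-equivalent** if $d(C(q),H(q))\le\varepsilon$ for all such experiments.

### 2.3 Example

Consider Boolean wires $u,p,v,z$, with $u$ held and with gates
$$p\leftarrow\neg p,\qquad v\leftarrow u\wedge p,\qquad z\leftarrow v\wedge\neg p .$$
If $p$ is held at either value, then $z$ eventually becomes 0. So in the steady state no test path shows any effect of $u$.

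Now let $p$ be free. In the steady state, $z=1$ exactly when $u=1$, the wire $p$ was 0 at the last update of $z$, and $p$ was 1 at the preceding update of $v$. Between these two updates $p$ flips an odd number of times with probability $1/3$. Hence changing $u$ changes the output probability by $1/6$. With feedback, test paths fail even over two symbols. A similar failure of static path tests is known in timing analysis (McGeer and Brayton, 1991).

### 2.4 Queries and the Learning Problems

A **release query** names an experiment $q$ and returns one symbol drawn from $C(q)$. The learner knows $W,z,\Sigma,k,T$ and parameters $\varepsilon,\delta\in(0,1)$, and must succeed with probability at least $1-\delta$. We consider three problems.

- **Prediction.** The learner receives independent experiments from an unknown distribution $\mathcal D$. It must output an efficiently sampleable predictor $H$ with $\mathbb E_{q\sim\mathcal D}\,d(C(q),H(q))\le\varepsilon$.
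- **Learning with counterexamples.** The learner must find an $\varepsilon$-equivalent circuit. On proposing $H$, it is either told that it has succeeded or given an experiment $q$ with $d(C(q),H(q))>\varepsilon$.
- **Unaided learning.** The learner must find an $\varepsilon$-equivalent circuit using release queries alone.

Running times count arithmetic operations, exponentials and elementary random draws at unit cost.

## 3. Preliminary Results

We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), rescaled to rewards in $[-1,1]$.

**Lemma 1** *Suppose that in each of $m$ rounds, each of $K$ experts earns a reward in $[-1,1]$. Weight each expert in proportion to $\exp(\eta G)$, where $G$ is its total earlier reward and $\eta>0$. For every sequence of rewards, the total reward of any expert exceeds the sum of the weighted average rewards by at most $(\ln K)/\eta+\eta m/2$.*

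Our query lower bounds all use the following form of a standard argument. It applies to any kind of query and any representation of hypotheses.

**Lemma 2** *Let $C_0,C_1,\dots,C_J$ be targets and let $Q_1,\dots,Q_J$ be disjoint sets of queries. Suppose that for each $j\ge1$ no hypothesis is correct for both $C_0$ and $C_j$, and that on each query outside $Q_j$ the relative entropy of the answer under $C_0$ with respect to the answer under $C_j$ is at most $\alpha$. Suppose a learner makes at most $N$ queries and succeeds on each target with probability at least $2/3$. Then, run on $C_0$, it makes a query in $Q_j$ with probability at least $1/3-\sqrt{N\alpha/2}$. In particular,*
$$N/J+\sqrt{N\alpha/2}\ge1/3 .$$

**Proof** Let $p_j$ be the probability in question. Let $E$ be the event that the learner avoids $Q_j$ and outputs a hypothesis correct for $C_0$. Under $C_0$ this event has probability at least $2/3-p_j$.

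Consider the oracle that answers as $C_0$ on $Q_j$ and as $C_j$ elsewhere. It gives $E$ the same probability as $C_j$ does, which is at most $1/3$. By the chain rule and Pinsker's inequality, its transcripts are within distance $\sqrt{N\alpha/2}$ of those of $C_0$. This proves the first claim. The second follows because $\sum_jp_j\le N$. ■

## 4. Splices

Let $C$ be the target, with gates $g_w$, and let $H$ be a known circuit on the same wires, with gates $h_w$. A **splice** of $H$ into $C$ at $q=(x,F,t)$ is a random tuple $(w,y,(Z_a)_{a\in\Sigma})$ generated as follows.

1. Choose $w\in W$ and $u\in[0,T]$ uniformly and independently.
2. If $w\notin F$ or $u>t$, let $y=x$, let every $Z_a$ be the zero vector, and stop.
3. Simulate $H$ from $x$, with free set $F$, for time $u$. Let $y$ be the resulting state.
4. For each $a\in\Sigma$, let $Z_a$ be the answer to the release query $(y|_{w=a},F,t-u)$.

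A splice costs at most $s$ queries. The learner knows the whole state $y$, because it comes from the simulation.

**Lemma 3** *For all asynchronous circuits $C$ and $H$ and every experiment $q$,*
$$C(q)-H(q)=nT\cdot\mathbb E\Big[\sum_{a\in\Sigma}\big(g_w(y)(a)-h_w(y)(a)\big)Z_a\Big].$$

**Proof** With free set $F$, the generator of $C$ acts on a function $V$ of the state by
$$(L_CV)(y)=\sum_{w\in F}\Big(\sum_a g_w(y)(a)\,V(y|_{w=a})-V(y)\Big),$$
and likewise for $H$. Let $f(y)\in\mathbb R^\Sigma$ be the unit vector of the symbol $y(z)$, so that $(e^{rL_C}f)(y)=C(y,F,r)$. Define
$$\Phi(u)=\big(e^{uL_H}e^{(t-u)L_C}f\big)(x).$$
Then $\Phi(0)=C(q)$, $\Phi(t)=H(q)$, and
$$-\Phi'(u)=\big(e^{uL_H}(L_C-L_H)e^{(t-u)L_C}f\big)(x).$$
Let $Y_u$ be the state of $H$ at time $u$. Integrating gives
$$C(q)-H(q)=\int_0^t\sum_{w\in F}\mathbb E\Big[\sum_a\big(g_w(Y_u)(a)-h_w(Y_u)(a)\big)\,C(Y_u|_{w=a},F,t-u)\Big]du .$$
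In a splice, the pair $(w,u)$ has density $1/(nT)$. Given $w\in F$, $u\le t$ and $y$, the mean of $Z_a$ is $C(y|_{w=a},F,t-u)$. All other pairs $(w,u)$ contribute zero. ■

The factor $nT$ plays the role of the attenuation factor for test paths. It does not depend on the graph or on the alphabet.

## 5. Learning Asynchronous Circuits

The algorithm **Splice Learner** (SL) runs in rounds. At the start of round $i$ it has a circuit $H_i$. It then receives an experiment drawn from a distribution $\mathcal D_i$, which may depend arbitrarily on $H_i$ and on the earlier rounds. Set
$$b=k\ln n+s^k\ln s,\qquad N=\Big\lceil \frac{s^2n^2T^2\,(nb+\ln(1/\delta))}{\varepsilon^4}\Big\rceil .$$

**Theorem 4** *Let $C$ be any asynchronous circuit whose gates are $k$-mixtures. SL makes at most $s+1$ release queries per round, the gates of its hypotheses are $k$-mixtures, and with probability at least $1-\delta$,*
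$$\frac1N\sum_{i=1}^N\mathbb E_{q\sim\mathcal D_i}\,d(C(q),H_i(q))^2\le\varepsilon^2 .$$
*Its expected running time is polynomial in $(ns)^k$, $T$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Corollary 5** *For these circuits, both prediction and learning with counterexamples can be done within the same time bound, using at most $N$ sample experiments or counterexamples and at most $(s+1)N$ release queries.*

**Proof** For prediction, take $\mathcal D_i=\mathcal D$ and output the predictor that runs $H_i$ for a uniformly random $i$. Its expected distance from $C$ is at most $\varepsilon$, by convexity of $d$ and the Cauchy–Schwarz inequality.

For learning with counterexamples, let $\mathcal D_i$ be concentrated on the counterexample to $H_i$, or on an arbitrary experiment if there is none. The bound in Theorem 4 rules out counterexamples in all $N$ rounds. ■

We now describe SL and prove Theorem 4.

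### 5.1 One Round

SL keeps a separate **gate learner** for each wire. A gate learner maintains a gate $h$. On receiving a state $y$ and a reward vector $\rho\in[-1,1]^\Sigma$, it earns $\langle h(y),\rho\rangle$ and may then change $h$. Its **regret** against a gate $g$ is the sum of $\langle g(y)-h(y),\rho\rangle$ over the pairs it has received.

The circuit $H_i$ consists of the current gates of the $n$ gate learners. On receiving $q$, SL does the following, with independent randomness in steps 1 to 3.

1. Query $q$, obtaining a symbol $O$.
2. Simulate $H_i$ on $q$, obtaining a symbol $O'$.
3. Generate a splice $(w,y,(Z_a))$ of $H_i$ into $C$ at $q$.
4. Give the gate learner for $w$ the state $y$ and the rewards $\rho(a)=\langle O-O',Z_a\rangle$.

Thus a value $a$ gains a point if it leads to the target's answer, and loses a point if it leads to the answer of the hypothesis.

### 5.2 The Gate Learners

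Each gate learner runs exponential weights with $\eta=\sqrt{2nb/N}$. Its experts are the pairs $(S,f)$, where $S$ is a set of $k$ wires and $f:\Sigma^S\to\Sigma$. There are $\binom nk s^{s^k}\le e^b$ experts. On input $(y,\rho)$, the expert $(S,f)$ earns $\rho(f(y_S))$. The current gate draws an expert according to the weights and outputs $f(y_S)$, so it is a $k$-mixture and earns the weighted average reward.

### 5.3 Correctness

The next lemma holds for arbitrary target gates and arbitrary gate learners.

**Lemma 6** *Let $\mathcal R$ be the sum, over all wires $w$, of the regret of the gate learner for $w$ against $g_w$ after $N$ rounds. With probability at least $1-\delta$,*
$$\sum_{i=1}^N\mathbb E_{q\sim\mathcal D_i}\,d(C(q),H_i(q))^2\le\frac{snT}{4}\Big(\mathcal R+\sqrt{8N\ln(1/\delta)}\Big).$$

**Proof** Let $X_i=\langle g_w(y)-h_w(y),\rho\rangle$ be the regret incurred in round $i$. Then $\mathcal R=\sum_iX_i$ and $|X_i|\le2$. By the definition of $\rho$,
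$$X_i=\Big\langle O-O',\ \sum_a\big(g_w(y)(a)-h_w(y)(a)\big)Z_a\Big\rangle .$$
Given the earlier rounds and $q$, the two vectors in this inner product are independent. The first has mean $C(q)-H_i(q)$. By Lemma 3, the second has mean $(C(q)-H_i(q))/(nT)$. Write $\mathbb E_i$ for expectation conditioned on the earlier rounds and on $\mathcal D_i$. Then
$$\mathbb E_iX_i=\frac1{nT}\,\mathbb E_{q\sim\mathcal D_i}\|C(q)-H_i(q)\|_2^2\ \ge\ \frac4{snT}\,\mathbb E_{q\sim\mathcal D_i}\,d(C(q),H_i(q))^2 .$$
By the Azuma–Hoeffding inequality, $\sum_i\mathbb E_iX_i\le\sum_iX_i+\sqrt{8N\ln(1/\delta)}$ with probability at least $1-\delta$. ■

A gate of fan-in $k$ is a convex combination of experts, as one sees by sampling each row of its table independently. Hence every $k$-mixture is also a convex combination of experts. Suppose the gate learner for $w$ is called $N_w$ times. Since $\sum_wN_w=N$, Lemma 1 gives
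$$\mathcal R\le\sum_w\Big(\frac b\eta+\frac{\eta N_w}2\Big)=\sqrt{2nbN}.$$
By Lemma 6, the average in Theorem 4 is at most
$$\frac{snT}{4\sqrt N}\Big(\sqrt{2nb}+\sqrt{8\ln(1/\delta)}\Big)\le snT\sqrt{\frac{nb+\ln(1/\delta)}N}\le\varepsilon^2 .$$

### 5.4 Running Time

The experts need not be listed. A gate learner stores the totals $G(S,\sigma,a)$ of $\rho(a)$ over its past inputs with $y_S=\sigma$. The weight of $(S,f)$ is $\prod_\sigma\exp(\eta G(S,\sigma,f(\sigma)))$. To sample the current gate at $y$, choose $S$ with probability proportional to
$$\prod_{\sigma\in\Sigma^S}\sum_{a\in\Sigma}\exp(\eta G(S,\sigma,a)),$$
and then choose $a$ with probability proportional to $\exp(\eta G(S,y_S,a))$. Sampling and updating each take $O(n^ks^{k+1})$ operations. A round contains at most two simulations, each with at most $nT$ updates in expectation. This completes the proof of Theorem 4. ■

### 5.5 Other Classes of Gates

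The bound on fan-in was used only to construct the gate learners. Lemma 6 therefore gives a general reduction.

**Corollary 7** *Suppose a class of gates has a polynomial time gate learner, with efficiently sampleable gates, whose regret against every gate in the class is at most $B\sqrt m$ on every sequence of at most $m$ inputs, when $m$ is given in advance. Then for asynchronous circuits over this class, prediction and learning with counterexamples can be done with release queries in expected time polynomial in $n,s,B,T,1/\varepsilon$ and $\log(1/\delta)$.*

**Proof** Run SL for $N=\lceil s^2n^2T^2(n^2B^2+\ln(1/\delta))/\varepsilon^4\rceil$ rounds. Apply Lemma 6 with $\mathcal R\le nB\sqrt N$, and then argue as in Corollary 5. ■

## 6. Learning Without Counterexamples

There are exponentially many experiments, and a circuit may behave unusually on very few of them. We show that polynomially many queries nevertheless determine its behavior on all of them. In this section we count only queries.

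**Theorem 8** *There is an algorithm that, for any asynchronous circuit $C$ of fan-in $k$, makes*
$$(ns)^{O(k)}\,(T/\varepsilon)^2\,\log^{3}\!\big(2T/(\varepsilon\delta)\big)$$
*release queries and with probability at least $1-\delta$ outputs a circuit of fan-in $k$ that is $\varepsilon$-equivalent to $C$.*

**Proof** We first assign coordinates to circuits. For each circuit $G$ of fan-in $k$ and each wire $v$, fix a set of $k$ wires containing the inputs of $v$. Define $\theta^G\in[0,1]^M$, where $M=n\binom nks^{k+1}$, as follows. If $S$ is the set fixed for $v$, then $\theta^G(v,S,\sigma,a)$ is the probability that the gate of $v$ outputs $a$ when $S$ has values $\sigma$. For other sets $S$ the coordinate is 0.

Given $A\subseteq\Sigma$, the **feature vector** of a splice $(w,y,(Z_a))$ has coordinates
$$nT\cdot[\,w=v,\ y_S=\sigma,\ Z_a\in A\,].$$
The learner can compute this vector. For a splice of $H$ into $C$ at $q$, its inner product with $\theta^C-\theta^H$ is
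$$nT\sum_a\big(g_w(y)(a)-h_w(y)(a)\big)[Z_a\in A].$$
This quantity lies in $[-nT,nT]$, and by Lemma 3 its mean is $C(q)(A)-H(q)(A)$.

*The algorithm.* Choose an integer $R=O(M\log(MT/\varepsilon))$ such that
$$2^R>\big(1+32MRn^2T^2/\varepsilon^2\big)^M, \tag{1}$$
and let $\tau=\varepsilon/(32\sqrt R)$. Initially every circuit of fan-in $k$ is a candidate. If all the candidates are pairwise $\varepsilon$-equivalent, output one of them. Otherwise perform the following stage and repeat. Give up if no candidate remains or $R$ stages have been completed.

1. Choose two candidates, an experiment $q$ and a set $A\subseteq\Sigma$ such that the probabilities they give to $A$ on $q$ differ by more than $\varepsilon$.
2. Obtain an estimate $c$ of $C(q)(A)$ by repeating the query $q$. Let $H$ be one of the two candidates for which $\Delta=c-H(q)(A)$ satisfies $|\Delta|>\varepsilon/2$.
3. Let $\phi$ be the average feature vector of independent splices of $H$ into $C$ at $q$.
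4. Retain only the candidates $G$ with $|\langle\theta^G-\theta^H,\phi\rangle-\Delta|\le2\tau$.

Use $O((nT/\tau)^2\log(R/\delta))$ repetitions in steps 2 and 3. By Hoeffding's inequality, with probability at least $1-\delta$ every stage has
$$|c-C(q)(A)|\le\tau,\qquad\big|\langle\theta^C-\theta^H,\phi\rangle-\big(C(q)(A)-H(q)(A)\big)\big|\le\tau .$$
Assume that these bounds hold. Then $C$ is never discarded, so any output is correct. The number of queries is $O(sn^2T^2R^2\varepsilon^{-2}\log(R/\delta))$, which is within the stated bound.

*Termination.* We use the determinant argument that bounds the eluder dimension of linear functions (Russo and Van Roy, 2013). Suppose that $R$ stages are completed. Let $H_r$ and $\phi_r$ be the circuit and vector of stage $r$, and let $\psi_r=\theta^C-\theta^{H_r}$. Since $C$ survives stage $r$,
$$|\langle\psi_r,\phi_r\rangle|\ge\varepsilon/2-2\tau\ge\varepsilon/4 .$$
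For $i<r$, both $C$ and $H_r$ survived stage $i$, so $|\langle\psi_r,\phi_i\rangle|\le4\tau$. Let $\lambda=\varepsilon^2/(32M)$ and $B_r=\lambda I+\sum_{i<r}\phi_i\phi_i^{\top}$. Then
$$\psi_r^{\top}B_r\psi_r\le\lambda M+16\tau^2R\le\varepsilon^2/16 .$$
By the Cauchy–Schwarz inequality,
$$\varepsilon^2/16\le\langle\psi_r,\phi_r\rangle^2\le(\psi_r^{\top}B_r\psi_r)(\phi_r^{\top}B_r^{-1}\phi_r).$$
Hence $\phi_r^{\top}B_r^{-1}\phi_r\ge1$, and
$$\det B_{r+1}=(1+\phi_r^{\top}B_r^{-1}\phi_r)\det B_r\ge2\det B_r.$$
It follows that $\det B_{R+1}\ge2^R\lambda^M$. On the other hand, each diagonal entry of $B_{R+1}$ is at most $\lambda+Rn^2T^2$, so Hadamard's inequality gives $\det B_{R+1}\le(\lambda+Rn^2T^2)^M$. Together these contradict (1). ■

Say that $C$ **$\varepsilon$-settles by time $T$** if $d(C(x,F,T),C(x,F,\infty))\le\varepsilon$ for all $x$ and $F$. The triangle inequality gives the following.

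**Corollary 9** *If the target in Theorem 8 $\varepsilon$-settles by time $T$, then with probability at least $1-\delta$ the output $H$ satisfies $d(H(x,F,T),C(x,F,\infty))\le2\varepsilon$ for all $x$ and $F$.*

## 7. Lower Bounds for Unaided Learning

### 7.1 Running Time and Fan-in

Theorem 8 cannot be made computationally efficient unless **NP** = **RP**, and its exponent must grow linearly with $k$. The proof blocks a signal with unsatisfied clauses, following the hardness proofs of Angluin et al. (2009a,b).

**Theorem 10** *Consider unaided learning of Boolean asynchronous circuits with $T=4n$ and $\varepsilon=\delta=1/3$.*

*(a) A polynomial time algorithm for fan-in 4 implies* **NP** = **RP**.

*(b) For fan-in $k\ge3$ and $n\ge4k$, at least $\frac13\lfloor\sqrt{n/k}\rfloor^k$ queries are necessary.*

**Proof** Given a formula with clauses $c_1,\dots,c_\ell$, introduce a wire for each variable, with a gate that keeps its value. Add wires $v_0,\dots,v_\ell=z$ with $v_j\leftarrow v_{j-1}\wedge c_j$. The gate of $v_0$ is a Boolean function $f$ of the variables. Call this circuit $C_f$.

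The variables are constant throughout any experiment. If they falsify a clause, or if $f$ is 0 on them, then $C_f$ and $C_0$ give the same output distribution. Suppose instead that they satisfy every clause and make $f$ equal to 1, and release the chain from the all-zero state. Then $C_0$ outputs 0. By Markov's inequality, $C_f$ outputs 1 at time $4n$ with probability at least $3/4>2\varepsilon$.

For (a), take a satisfiable 3-CNF formula and $f\equiv1$. By Lemma 2 with $\alpha=0$, the learner, simulated on $C_0$, queries a satisfying assignment with probability at least $1/3$.

For (b), take $k$ groups of $m=\lfloor\sqrt{n/k}\rfloor$ variables, with clauses of size two forbidding two true variables in one group. This uses at most $km^2\le n$ wires. Let $f$ range over the $m^k$ conjunctions of one variable from each group. Each experiment distinguishes at most one $C_f$ from $C_0$, so Lemma 2 applies with $J=m^k$ and $\alpha=0$. ■

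### 7.2 A Circuit That Hides a Key

The next construction carries a signal in a correlation between two fluctuating wires, so that holding a wire destroys the signal. Let $\Sigma=\{-1,1\}$, $m\ge1$ and $r=m/(m+1)$. For a key $\kappa\in\Sigma^m$, the circuit $K_\kappa$ has $2m+4$ wires and fan-in two. We specify each gate by its mean, writing $c_0$ for $p$.

| Wire | Mean of its gate |
|---|---|
| $v_j$, for $1\le j\le m$ | $1$ |
| $p$ | $(1-1/m)\,p$ |
| $c_j$, for $1\le j\le m$ | $c_{j-1}\,[v_j=\kappa_j]$ |
| $w_1$ | $c_m\,(p-r)/2$ |
| $w_2$ | $w_1\,[p=1]$ |
| $w_3$ (the output) | $w_2\,[p=-1]$ |

The circuit $K_0$ is the same, except that every $c_j$ has a gate of mean 0.

A pair $(x,F)$ **opens** $\kappa$ if the wires $p,c_1,\dots,c_m,w_1,w_2,w_3$ are all free and the eventual value of each $v_j$ is $\kappa_j$. (This value is 1 if $v_j$ is free, and $x(v_j)$ otherwise.) A pair opens at most one key. Let
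$$\beta=\frac{(1-r)(1-r^2)\,r^m}{8}\ge\frac1{22(m+1)^2}.$$

**Lemma 11** *Fix $(x,F)$, and let $\Delta(t)$ be the mean of $w_3$ at time $t$ in $K_\kappa$ minus its mean in $K_0$. Then $\Delta(\infty)=\beta$ if $(x,F)$ opens $\kappa$, and $\Delta(\infty)=0$ otherwise. Moreover,*
$$\int_0^\infty|\Delta(t)-\Delta(\infty)|\,dt\le12(m+1),$$
*and each of these circuits $\varepsilon$-settles by time $3(m+1)/\varepsilon$.*

**Proof** We may view $p$ as being *refreshed* by a fair coin at rate $1/m$. Couple two runs of one circuit, with the same held wires and held values, by giving them the same clocks and random choices. Wait successively for a ring at each $v_j$, a refresh of $p$, and rings at $c_1,\dots,c_m,w_1,w_2,w_3$ in that order, skipping held wires. After this the two runs agree forever, and the expected wait is at most $3(m+1)$.

Take one of the runs to be stationary. Markov's inequality gives the settling time. In each circuit, the integral of the absolute deviation of the mean of $w_3$ from its limit is at most $6(m+1)$. Adding the bounds for $K_\kappa$ and $K_0$ gives the displayed inequality.

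It remains to compute stationary means. If some $w_i$ is held, then $w_3$ does not depend on the wires $c_1,\dots,c_m$, and the two circuits agree. Otherwise consider a stationary run on the whole time axis. Let $t_3$ be the last ring of $w_3$ before time 0, let $t_2$ be the last ring of $w_2$ before $t_3$, and let $t_1$ be the last ring of $w_1$ before $t_2$. The mean of $w_3$ at time 0 is $\mathbb E[c_m(t_1)\,\xi]$, where
$$\xi=\tfrac12\,(p(t_1)-r)\,[p(t_2)=1]\,[p(t_3)=-1].$$

If $p$ is held, then $\xi=0$. Suppose that $p$ is free. The gaps between $t_1,t_2,t_3$ are independent exponentials of mean one, independent of $p$, and each contains no refresh with probability $r$. Thus $p(t_1),p(t_2),p(t_3)$ is a stationary symmetric Markov chain with correlation $r$ between successive terms. The event $p(t_2)=1$, $p(t_3)=-1$ has probability $(1-r)/4$, and given this event $p(t_1)$ has mean $r$. Therefore
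$$\mathbb E\,\xi=0,\qquad\mathbb E[p(t_1)\,\xi]=(1-r)(1-r^2)/8 .$$

In $K_0$, and in $K_\kappa$ when $\kappa$ is not opened, some $c_j$ is held or is updated by fair coins. Then $c_m$ is a stationary process independent of $p$ and of the clocks of the $w_i$. The mean of $w_3$ is thus a multiple of $\mathbb E\,\xi=0$.

If $\kappa$ is opened, then in $K_\kappa$ the value $c_m(t_1)$ is the value that $p$ had $m$ further independent exponential gaps before $t_1$. Its mean given $p(t_1),p(t_2),p(t_3)$ is $r^mp(t_1)$, so $w_3$ has mean $\beta$. ■

### 7.3 Dependence on the Horizon

The quadratic dependence on $T/\varepsilon$ in Theorem 8 is necessary until the number of queries becomes exponential in $n$.

**Theorem 12** *Let $n\ge8$ be even, $T\ge330n^3$, $\varepsilon\le1/(264n^2)$ and $\delta=1/3$. Unaided learning of Boolean asynchronous circuits of fan-in two requires*
$$\Omega\Big(\min\Big\{2^{n/2},\ \frac{T^2}{n^6\varepsilon^2}\Big\}\Big)$$
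*release queries.*

**Proof** Write $n=2m+6$, and let $\gamma=24\varepsilon/\beta$ and $\mu=12(m+1)/T$. The hypotheses give $\gamma\le1/2$ and $\mu\le\beta/10$. Extend $K_0$ and each $K_\kappa$ by a wire $w_4$ whose gate has mean $(1-1/T)w_4+w_3/T$, and a new output $z$ whose gate has mean $\gamma w_4$.

Let $\Gamma(t)$ be the mean of $w_4$ in the extension of $K_\kappa$ minus its mean in the extension of $K_0$. This is zero if $w_4$ is held. Otherwise $\Gamma(0)=0$ and $\Gamma'=(\Delta-\Gamma)/T$, so
$$\Gamma(t)=\frac1T\int_0^te^{-(t-u)/T}\Delta(u)\,du .$$
By Lemma 11, $\Gamma(t)$ is then within $\mu$ of $\Delta(\infty)(1-e^{-t/T})$.

Consider an experiment of duration $T$ that opens $\kappa$ and frees $w_4$ and $z$. The last ring of $z$ falls in $[T/2,T]$ with probability at least $0.9$. So the means of $z$ differ by at least
$$\gamma\big(0.9\,(1-e^{-1/2})\beta-\mu\big)\ge\gamma\beta/4=6\varepsilon .$$
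The output distributions are at distance at least $3\varepsilon$, and no hypothesis is correct for both circuits.

Now consider an experiment that does not open $\kappa$. If $z$ is held or never rings, the answers are identical. Otherwise, given the time of its last ring, the answers have means in $[-1/2,1/2]$ that differ by at most $\gamma\mu$. Their relative entropy is at most their $\chi^2$ divergence, which is at most
$$\alpha=\tfrac43\gamma^2\mu^2=O(n^6\varepsilon^2/T^2).$$
By convexity the same bound holds without conditioning. Lemma 2 with $J=2^m$ shows that at least $\min\{2^m/6,\ 1/(18\alpha)\}$ queries are needed. ■

## 8. The Model Revisited

Our algorithms use both the choice of the initial state and the asynchrony of the updates. We now show that neither can be omitted.

### 8.1 Injection Without Release

The most direct analogue of a value injection query holds some wires and waits for equilibrium. A **steady-state query** returns the exact distribution $C(x,F,\infty)$.

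**Theorem 13** *For each even $n\ge6$ there is a family of Boolean asynchronous circuits with $n$ wires and fan-in two with the following property. Approximating all steady-state output distributions to within $1/(30n^2)$, with probability at least $2/3$, requires $\Omega(2^{n/2})$ steady-state queries, but only $n^{O(1)}$ release queries of polynomial duration.*

**Proof** Take $K_0$ and the circuits $K_\kappa$, with $n=2m+4$. By Lemma 11, $K_\kappa$ and $K_0$ give the same answer unless $\kappa$ is opened, in which case the distance is $\beta/2\ge1/(11n^2)$. Lemma 2 gives the lower bound. The upper bound follows from Corollary 9 and the settling time in Lemma 11. ■

Watching the approach to equilibrium is not enough either. In a **sustained query**, the learner holds any wires at any values, every free wire starts at a resting symbol $\bot$, and the learner sees the whole trajectory of $z$. The next two constructions make a circuit detect interference, in the spirit of the tamper-resistant circuits of Ishai et al. (2006).

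Both use the following fact. Let $f:\{0,1\}^m\to\{0,1\}$ be drawn from a pseudorandom function family. Then no polynomial time algorithm can query $f$ and afterwards predict its value at a fresh uniform input with probability $2/3$. Such families exist if one-way functions do (Goldreich et al., 1986; Håstad et al., 1999). They exist in $\mathbf{NC}^1$ under the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

**Theorem 14** *If there are pseudorandom functions in $\mathbf{NC}^1$, then no polynomial time algorithm using sustained queries solves the prediction problem for asynchronous circuits of fan-in three over seven symbols.*

**Proof** By Barrington's (1989) theorem, $f$ is computed by a sequence of $\ell=m^{O(1)}$ permutations $\pi_1,\dots,\pi_\ell$ of $\{1,\dots,5\}$, each selected by one input bit, whose composition sends 1 to $1+f(x)$.

Use the alphabet $\{\bot,R,1,\dots,5\}$, where $R$ means "ready". There are $m$ input wires that keep their values, with every symbol other than 1 read as the bit 0. There is also a ring $v_0,\dots,v_\ell=z$. A ring wire keeps its value except in the following cases.

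- The wire $v_0$ changes from $\bot$ to $R$. It changes from $R$ to 1 if $z=R$.
- For $j\ge1$, the wire $v_j$ changes from $\bot$ to $R$ if $v_{j-1}=R$. It changes from $R$ to $\pi_j(v_{j-1})$ if $v_{j-1}$ is a digit.

Suppose that no ring wire is held. Then $R$ travels around the ring, and after that a digit does. The output goes from $\bot$ to $R$ to $1+f(x)$. The two waits are independent, and each is a sum of $\ell+1$ independent unit exponentials.

Otherwise let $v_j$ be the held ring wire of largest index. If $j=\ell$, the output is constant. If $j<\ell$ and $v_j$ is held at $R$, then $z$ becomes $R$ after $\ell-j$ exponential waits and stays there. If $v_j$ is held at any other symbol, then $z$ stays at $\bot$. So every sustained query can be simulated with at most one evaluation of $f$.

Let $\mathcal D$ hold the inputs at a uniform $x$, start the ring at rest, and read the output at time $T=20(\ell+1)$. By Markov's inequality the output is $1+f(x)$ with probability at least $0.9$. A learner with $\varepsilon=\delta=0.1$ would predict $f(x)$ with probability at least $0.9\cdot0.8>2/3$. ■

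### 8.2 Synchronous Circuits

In a **synchronous circuit**, all free wires update together at each positive integer time. Release queries are defined as before.

**Theorem 15** *If one-way functions exist, then no polynomial time algorithm using release queries solves the prediction problem for synchronous circuits of fan-in three over four symbols, even when the gates are deterministic.*

**Proof** Compute the pseudorandom function $f$ by a Boolean circuit with layers $0,\dots,D$. The inputs form layer 0, and layer $D$ is a single wire. Each wire outside layer 0 has one or two *predecessors* in the preceding layer, and every wire leads to layer $D$. The wiring is public, and the key of $f$ appears only in the gate functions.

Add $m$ *check wires* to every layer. Let $r_0=0^m$ and $r_D=1^m$, and choose $r_1,\dots,r_{D-1}$ uniformly and independently from $\{0,1\}^m$. The check wires of layer $j$ compute the bitwise exclusive or of those of layer $j-1$ with $r_{j-1}\oplus r_j$. Append public layers $D+1,\dots,D'$ that compute the conjunction of all the wires of layer $D$, ending in $z$. An evaluation that starts in a layer $j\le D$ gives 0 unless the check wires of that layer equal $r_j$.

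Now form a synchronous circuit over $\{0,1,R,\bot\}$. The gates of layer 0 output $\bot$. Every other wire updates as follows.

- It becomes $R$ if all its predecessors are $R$.
- It takes the value of its Boolean function if all its predecessors are bits and it is itself $R$.
- In every other case it becomes $\bot$.

We claim that if a free wire $v$ of layer $j$ carries a bit at time $t\ge1$, then $t\le j$, and the bit results from evaluating the Boolean circuit starting from the initial values of layer $j-t$. This is immediate for $t=1$. For $t\ge2$, the wire $v$ was $R$ at time $t-1$. Its predecessors were therefore $R$ at time $t-2$ and bits at time $t-1$. Since they changed, they are free, and the claim follows by induction.

We simulate a release query of duration $t$ as follows. Whether each wire carries a bit, $R$ or $\bot$ at each time can be computed from the query and the wiring alone. So the answer is known unless $t\ge1$ and $z$ is free and carries a bit. In that case let $j=D'-t$. If $j\ge D$, the claim shows that the answer depends only on public gates. If $j=0$, one evaluation of $f$ gives the answer. If $0<j<D$, we answer 0.

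This last answer can be wrong only if the query initializes the check wires of layer $j$ to $r_j$. The simulated interaction is independent of $r_1,\dots,r_{D-1}$. So the simulation of $N$ queries is exact except with probability at most $N2^{-m}$.

Let $\mathcal D$ set layer 0 to $(x,0^m)$ for a uniform $x$, layer 1 to $R$, and all other wires to $\bot$. It releases every wire and reads $z$ at time $D'$. At each time $i<D'$, layer $i$ carries its Boolean values and layer $i+1$ is ready, so the output is $f(x)$. A learner with $\varepsilon=\delta=0.1$ would predict $f(x)$ with probability at least $0.81-o(1)$. ■

## 9. Discussion and Open Problems

For asynchronous circuits of constant fan-in, control of the initial state and the reading time compensates for seeing only one wire, at polynomial cost in the size and the horizon. Release queries differ from value injection queries, so these results complement the acyclic theory rather than contain it. As in that theory, what is learned is behavior, which need not determine the graph.

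Theorems 4 and 15 differ because the generator of an asynchronous circuit is a sum over gates, whereas the transition matrix of a synchronous circuit is a product. Between the two lie circuits in which each wire updates with a fixed probability at each integer time. We do not know whether a small constant update probability permits polynomial time learning.

It is also open whether unaided learning takes polynomial time for Boolean circuits of constant fan-in when $T=O(\log n)$. This would be the analogue, with feedback, of the logarithmic depth theorem of Angluin et al. (2009a). Finally, a splice sets every wire exactly. It would be useful to identify classes of circuits for which partial or noisy control of the initial state suffices.
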